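# Low-Rank Solutions Beyond Treewidth for Contingency-Constrained Optimal Power Flow Under a Positive-Definiteness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the rank of solutions of the semidefinite relaxation of the security-constrained optimal power flow (SCOPF) problem. Madani, Ashraphijuo and Lavaei bounded this rank by the treewidth of the network plus one. We extend their theorem to a family of bounds indexed by a margin $\delta\in[0,1]$, where a matrix has margin $\delta$ if it dominates $\delta$ times its diagonal. Every feasible point with margin $\delta$ can be replaced by one with exactly the same generation, line flows and cost, whose rank is at most a graph parameter $\rho_\delta$. This parameter equals the treewidth plus one at $\delta=0$ and never exceeds that value. For $\delta>0$, it is $O(\delta^{-1/2})$ on planar networks and $O(\Delta^2/\delta)$ on networks of maximum degree $\Delta$, whatever their size and treewidth. Hence, if the relaxation has a positive definite feasible point, it has exactly feasible points of rank at most $d$, for large $d$, with optimality gap $O(1/d)$, and $O(1/d^2)$ in the planar case. The rate $1/d$ is attained by power networks of degree three. For the underlying completion problem, the planar bound is sharp, and the degree bound is sharp for $\Delta\ge3$ and $\delta\le\Delta^{-2}$. We also determine the order of the worst-case rank for every proper graph class closed under topological minors.

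## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network that obeys the power flow equations and the equipment limits [1]. Its security-constrained version (SCOPF) requires these conditions to hold also after each outage in a given list [2]. Both problems are non-convex. They become convex when the outer product of the voltage vector is replaced by an arbitrary positive semidefinite matrix [3], [4]. This semidefinite programming (SDP) relaxation is exact when it has a solution of rank one, so it is natural to ask how small the rank can be made.

The paper [5] proves that the relaxed SCOPF has a solution whose rank is at most the treewidth of the network plus one. The graph invariant behind this result is the Gram dimension of Laurent and Varvitsiotis [6]. Treewidth bounds for other structured SDPs appear in [7], [8]. These bounds grow with a meshed network: a square grid on $n$ buses has treewidth $\sqrt n$. Some growth is unavoidable, since the Gram dimension is unbounded even on planar graphs [9], [6]. The Barvinok–Pataki bound [10], [11] also grows, as the square root of the number of constraints.

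Another line of work gives up exact feasibility. Random projection yields a rank logarithmic in the number of constraints, while perturbing every constraint [12]. The sharp form of the Johnson–Lindenstrauss lemma was recently obtained in [13]. The paper [14] shows that a logarithmic dimension is needed to preserve edge lengths in relative terms, even on graphs of degree three. A size-independent optimality gap of order $1/d$ at rank $d$ is known when only the diagonal is constrained [15]. That result does not cover power balance equations or line limits.

In this paper, we show that treewidth is needed only near the boundary of the semidefinite cone. We define a parameter $\rho_\delta$ and prove that a feasible point with margin $\delta$ can be reduced to rank at most $\rho_\delta$ without changing any quantity in the constraints or the cost (Theorem 1). The case $\delta=0$ is the rank bound of [5]. For every fixed $\delta>0$, the new bound is independent of the number of buses on planar networks and on networks of bounded degree. Given a positive definite feasible point, this yields exactly feasible, near-optimal points of bounded rank (Theorem 2). We then prove matching lower bounds (Theorems 3–5), with the degree dependence matched for $\delta\le\Delta^{-2}$. For a proper class closed under topological minors, the worst-case completion rank has order $1$, $\delta^{-1/2}$ or $\delta^{-1}$, and we identify which case occurs (Corollary 2). The improvement requires $\delta>0$. Theorem 3 shows that, at degree three, an exactly optimal solution may need rank of order $\sqrt n$.

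*Notations:* The symbol $W\succeq0$ means that $W$ is Hermitian positive semidefinite. A correlation matrix is such a matrix with unit diagonal. The diagonal part of $W$ is $\operatorname{Diag}(W)$, and $\circ$ is the entrywise product. We write $\langle x,y\rangle=y^*x$, and the Gram matrix of vectors $x_k$ has entries $\langle x_k,x_l\rangle$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Graphs are finite and simple. The maximum degree and treewidth of $H$ are $\Delta(H)$ and $\operatorname{tw}(H)$.

## II. PROBLEM FORMULATION

Consider a network $G$ with $n$ buses, line admittances $y_{lm}$ and loads $S_{D_k}$. The scenarios are indexed by $r=0,\dots,c$, where $r=0$ is the base case. The network $G^{(r)}$ of scenario $r$ is obtained from $G$ by deleting lines. The generation at bus $k$ is $S^{(r)}_{G_k}=P^{(r)}_{G_k}+Q^{(r)}_{G_k}\mathrm i$, and its cost $f_k^{(r)}:\mathbb R\to\mathbb R$ is convex.

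### A. Convex relaxation for SCOPF

We use the model of [5]. Let $W$ be a Hermitian matrix of order $n(c+1)$ with diagonal blocks $W^{(0)},\dots,W^{(c)}$. Define the line flows
$$S^{(r)}_{lm}=\big(W^{(r)}_{ll}-W^{(r)}_{lm}\big)y_{lm}^* .$$

**Relaxed SCOPF:** Minimize $\sum_{r,k}f^{(r)}_k(P^{(r)}_{G_k})$ subject to $W\succeq0$ and
$$S^{(r)}_{G_k}-S_{D_k}=\sum_{l:\,(k,l)\in G^{(r)}}S^{(r)}_{kl},\tag{1a}$$
$$\big(V^{(r)}_{k;\min}\big)^2\le W^{(r)}_{kk}\le\big(V^{(r)}_{k;\max}\big)^2,\tag{1b}$$
$$\big|\operatorname{Im}W^{(r)}_{lm}\big|\le \operatorname{Re}W^{(r)}_{lm}\tan\theta^{(r)}_{lm;\max},\qquad \big|S^{(r)}_{lm}\big|\le S^{(r)}_{lm;\max}\tag{1c}$$
for all scenarios, buses and lines in service. In addition, there are interval limits on $P^{(r)}_{G_k}$ and $Q^{(r)}_{G_k}$, and on the deviations of $P^{(r)}_{G_k}$, $Q^{(r)}_{G_k}$ and $W^{(r)}_{kk}$ from their base-case values.

SCOPF itself is obtained by requiring $W$ to have rank one. Let $f_{\text{r-opt}}$ be the optimal value of the relaxation. Let $f_d$ be its optimal value under the extra constraint $\operatorname{rank}\{W\}\le d$.

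The upper bounds below use only two features of the model. It is convex and, apart from $W\succeq 0$, it involves only the diagonal and line entries of the blocks $W^{(r)}$. We address three questions:

- When can the rank be bounded independently of the treewidth?
- How fast does $f_d$ approach $f_{\text{r-opt}}$?
- Which of the resulting bounds are best possible?

## III. LOW-RANK SDP SOLUTIONS

We first prove the completion results, and then combine them along a tree decomposition.

### A. Completion of matrices with a margin

**Definition 1** (Decompositions). A *tree decomposition* of $H$ assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *torso* of a bag is the subgraph induced by it, with its intersection with each neighboring bag made into a clique. A *layering* assigns an integer $t(k)$ to each vertex so that $|t(k)-t(l)|\le1$ on edges. The *layered treewidth* $\ell(H)$ is the least $\ell$ for which, in some tree decomposition and some layering, every bag has at most $\ell$ vertices in each layer.

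Planar graphs have $\ell\le3$ [16]. Graphs drawn in the plane with at most $x$ crossings per edge have $\ell\le6(x+1)$ [17].

**Definition 2** (Margin). A matrix $W\succeq0$ has *margin* $\delta\in[0,1]$ if $W\succeq\delta\operatorname{Diag}(W)$. An *$H$-completion* of $W$ is a matrix $X\succeq0$ that agrees with $W$ on the diagonal and on the edges of $H$. Let $\operatorname{gd}_\delta(H)$ be the least $d$ such that every matrix with margin $\delta$ has an $H$-completion of rank at most $d$.

Thus $\operatorname{gd}_0$ is the complex version of the Gram dimension. To bound $\operatorname{gd}_\delta$, it suffices to treat matrices with unit diagonal, because the vectors of a completion can be rescaled. Such a matrix has margin $\delta$ exactly when
$$W=(1-\delta)C+\delta I\quad\text{for a correlation matrix } C.\tag{2}$$

For $\delta=0$, the following lemma is standard [6], [5].

**Lemma 1.** *The following statements hold:*

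*i) For any tree decomposition of $H$, the number $\operatorname{gd}_\delta(H)$ is at most the largest value of $\operatorname{gd}_\delta$ on a torso. In particular, $\operatorname{gd}_\delta(H)\le\operatorname{tw}(H)+1$.*

*ii) For every vertex set $A$, $\operatorname{gd}_\delta(H)\le|A|+\operatorname{gd}_\delta(H-A)$.*

*Proof.* Principal submatrices inherit the margin. For Part (i), realize a completion on each torso by vectors in a common space $\mathbb C^d$. The intersection of two neighboring bags is a clique in both torsos. Its two realizations therefore have the same Gram matrix and differ by a unitary map. Root the tree and align each bag with its parent. This assigns one vector to each vertex and gives an $H$-completion.

For Part (ii), write $W$ as the Gram matrix of vectors $x_k=x_k'+x_k''$, where $x_k'$ is the orthogonal projection onto the span of the vectors indexed by $A$. For coefficients $a_k$ with $k\notin A$,
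$$\Big\|\sum_{k\notin A} a_kx_k''\Big\|^2=\min_{b}\Big\|\sum_{k\notin A} a_kx_k+\sum_{k\in A}b_kx_k\Big\|^2\ge\delta\sum_{k\notin A}|a_k|^2\|x''_k\|^2 .$$
So the Gram matrix of the $x''_k$ has margin $\delta$, and it vanishes on $A$. Complete it on $H-A$ and add the Gram matrix of the $x_k'$, whose rank is at most $|A|$. ∎

The next construction handles graphs of bounded degree. It borrows from Nash [18] the idea of repeatedly adding a perturbation normal to the current configuration. Random steps confined to a changing subspace are familiar from discrepancy theory [19]. Let $H$ have maximum degree $\Delta$, let $C$ be a correlation matrix, and let $p$ and $N$ be positive integers.

**Orthogonal increment algorithm:**

1. Set $d=p+\Delta+1$ and $x_k=0\in\mathbb C^d$ for every vertex $k$.
2. For every $k$, choose an orthogonal projector $P_k$ of rank $p$ that annihilates $x_k$ and the vectors $x_l$ of all neighbors $l$ of $k$.
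3. Draw fresh independent uniform sign vectors $\xi$ and $g$, indexed by the vertices and by $1,\dots,d$, respectively. Put $z=C^{1/2}\xi$ and $h_k=z_kP_kg/\sqrt p$.
4. Replace every $x_k$ by $x_k+h_k/\sqrt N$.
5. Stop after $N$ rounds; otherwise return to Step 2.

**Lemma 2.** *For $\delta\in(0,1]$ and $\Delta=\Delta(H)$, we have $\operatorname{gd}_\delta(H)\le3(\Delta+1)^2/\delta$.*

*Proof.* The case $\Delta=0$ is trivial. Let $\Delta\ge1$, take $W$ as in (2), and run the algorithm with $p=\lceil\Delta(\Delta+1)/\delta\rceil$.

Suppose that $k=l$ or that $(k,l)$ is an edge. By Step 2, $\langle h_k,x_l\rangle=\langle x_k,h_l\rangle=0$. Hence each round changes $\langle x_k,x_l\rangle$ by exactly $\langle h_k,h_l\rangle/N$. Conditionally on the earlier rounds,
$$\mathbb E\langle h_k,h_l\rangle=C_{kl}\,\frac{\operatorname{tr}(P_lP_k)}{p}.$$
The last factor equals $1$ for $k=l$. In all cases it lies in $[1-(\Delta+1)/p,\,1]$, because $I-P_l$ has rank $\Delta+1$.

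The vectors $h_k$ are bounded independently of $N$. So the final value of $\langle x_k,x_l\rangle$ differs from the average of these conditional expectations by a martingale sum with second moment $O(1/N)$. There are finitely many pairs $(k,l)$, so for each $N$ some outcome makes all these differences $O(N^{-1/2})$. Let $N\to\infty$ and pass to a convergent subsequence. This gives a correlation matrix $X$ of rank at most $p+\Delta+1$ with
$$|X_{kl}-C_{kl}|\le(\Delta+1)/p\le\delta/\Delta\quad\text{on every edge.}$$

It remains to remove the errors $E_{kl}=(1-\delta)(C_{kl}-X_{kl})$ exactly. Color the edges greedily with $2\Delta(\Delta-1)+1$ colors, so that two edges differ in color whenever they share an end or are joined by an edge. Color the vertices properly with $\Delta+1$ further colors.

Define vectors $w_k$ with one coordinate per color. In the color of an edge $(k,l)$, give $w_k$ and $w_l$ entries of modulus $|E_{kl}|^{1/2}$, with phases chosen so that their contribution to $\langle w_k,w_l\rangle$ is $E_{kl}$. In the color of $k$, give $w_k$ the entry $(\delta-\sum_l|E_{kl}|)^{1/2}$, which is real. All other entries are zero.

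Adjacent vertices share only the coordinate of their common edge. Thus $\|w_k\|^2=\delta$, and $\langle w_k,w_l\rangle=E_{kl}$ on edges. The sum of $(1-\delta)X$ and the Gram matrix of the $w_k$ is an $H$-completion of $W$. Its rank is at most
$$\frac{\Delta(\Delta+1)}{\delta}+2\Delta^2+4\le\frac{3(\Delta+1)^2}{\delta}.\qquad∎$$

The next lemma has no degree restriction. It combines Baker's layering technique [20] with a quadratic partition of unity, as used in the localization of Schrödinger operators [21].

**Lemma 3.** *For $\delta\in(0,1]$ and $\ell=\ell(H)$, we have $\operatorname{gd}_\delta(H)\le7\ell^{3/2}/\sqrt\delta$.*

*Proof.* Take $W$ as in (2), and fix a layering $t$ and a tree decomposition attaining $\ell$. Put
$$L=\Big\lceil\pi\sqrt{\ell/(8\delta)}\Big\rceil\ge2,\qquad \eta=\cos\frac{\pi}{2L},\qquad a=\frac{1-\delta}{\eta}.$$
Then $\eta\ge1-\delta/\ell$. Since $(1-\delta/\ell)(1-\delta+\delta/\ell)\ge1-\delta$, we obtain
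$$1-\delta\le a\le1-\delta+\delta/\ell.\tag{3}$$

Each layer induces a graph of treewidth less than $\ell$, so it has a proper coloring with $\ell$ colors. Let $B$ be the $\ell\times\ell$ matrix with diagonal entries $1-a$ and off-diagonal entries $1-\delta-a$. By (3), $B$ is diagonally dominant, so $B\succeq0$.

If $k$ and $l$ lie in the same layer, let $K_{kl}$ be $a$ plus the entry of $B$ indexed by their colors. Otherwise let $K_{kl}=a$. Then $K\succeq0$, and hence $Z=K\circ C\succeq0$. The matrix $Z$ has unit diagonal. It equals $(1-\delta)C_{kl}$ on edges within a layer and $aC_{kl}$ on edges between layers.

Put $\alpha_k=\cos\frac{\pi t(k)}{2L}$ and $\beta_k=\sin\frac{\pi t(k)}{2L}$. Define positive semidefinite matrices by $Z'_{kl}=\alpha_k\alpha_lZ_{kl}$ and $Z''_{kl}=\beta_k\beta_lZ_{kl}$. Then
$$Z'_{kl}+Z''_{kl}=Z_{kl}\cos\frac{\pi(t(k)-t(l))}{2L},$$
which equals $W_{kl}$ on the diagonal and on all edges.

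The function $\alpha$ vanishes on every $2L$-th layer. Each component of the subgraph induced by its support therefore lies in $2L-1$ consecutive layers, and has treewidth less than $\ell(2L-1)$. By Lemma 1 with margin zero, $Z'$ has an $H$-completion of rank at most $\ell(2L-1)$. The same holds for $Z''$. The sum of the two completions has rank at most $2\ell(2L-1)\le7\ell^{3/2}/\sqrt\delta$. ∎

### B. Existence of low-rank solutions

For a graph $F$ with $|F|$ vertices, define
$$b_\delta(F)=\min\Big\{|F|,\ \frac{3(\Delta(F)+1)^2}{\delta},\ \frac{7\ell(F)^{3/2}}{\sqrt\delta}\Big\},$$
where $b_0(F)=|F|$, and $b_\delta(F)=0$ if $F$ has no vertices. Define
$$\rho_\delta(G)=\min_{\mathcal T}\ \max_{F}\ \min_{A}\ \big(|A|+b_\delta(F-A)\big).$$
Here $\mathcal T$ ranges over the tree decompositions of $G$, $F$ over the torsos of $\mathcal T$, and $A$ over the vertex subsets of $F$.

**Theorem 1.** *Let $\delta\in[0,1]$, and consider a feasible point of the relaxed SCOPF whose blocks $W^{(r)}$ all have margin $\delta$. There is a feasible point with the same generation, voltage magnitudes, line flows and cost, whose matrix has rank at most*
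$$\operatorname{gd}_\delta(G)\le\rho_\delta(G).$$
*Moreover, $\rho_0(G)=\operatorname{tw}(G)+1$, and for $\delta>0$,*
$$\rho_\delta(G)\le\min\Big\{\operatorname{tw}(G)+1,\ \frac{3(\Delta(G)+1)^2}{\delta},\ \frac{7\ell(G)^{3/2}}{\sqrt\delta}\Big\}.\tag{4}$$

*Proof.* Lemmas 2 and 3 give $\operatorname{gd}_\delta(F)\le b_\delta(F)$ for every $F$. Lemma 1 then gives $\operatorname{gd}_\delta(G)\le\rho_\delta(G)$.

Put $d=\operatorname{gd}_\delta(G)$. Realize a $G$-completion of each block $W^{(r)}$ by vectors in the same space $\mathbb C^d$, and take the Gram matrix of all $n(c+1)$ vectors. It has rank at most $d$. Since each $G^{(r)}$ is a subgraph of $G$, it agrees with $W$ in every entry that enters the constraints.

For $\delta=0$, we have $|A|+b_0(F-A)=|F|$, so $\rho_0(G)=\operatorname{tw}(G)+1$. The first bound in (4) follows from $b_\delta\le b_0$. The other two follow by taking a single bag and $A=\emptyset$. ∎

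Applied to an optimal solution with $\delta=0$, Theorem 1 is the rank bound of [5]. For $\delta>0$, it gives rank at most $37/\sqrt\delta$ on every planar network.

**Corollary 1.** *For every graph $H$ there is a constant $K_H$ such that the following hold for all $\delta\in(0,1]$:*

*i) If $H$ is not a minor of $G$, then $\operatorname{gd}_\delta(G)\le K_H/\sqrt\delta$.*

*ii) If $H$ is not a topological minor of $G$, then $\operatorname{gd}_\delta(G)\le K_H/\delta$.*

*Proof.* We use two structure theorems, in which $s$ depends only on $H$.

An $H$-minor-free graph has a tree decomposition in which every torso has layered treewidth at most $s$ after the deletion of at most $s$ vertices ([22] together with [16, Section 5]). Part (i) follows from Lemmas 1 and 3.

A graph with no $H$ topological minor has a tree decomposition in which every torso either excludes the complete graph on $s$ vertices as a minor, or has at most $s$ vertices of degree greater than $s$ [23, Theorem 4.1]. Part (ii) follows from Part (i) and Lemmas 1 and 2. ∎

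## IV. RECOVERY OF A NEAR-OPTIMAL SOLUTION

An optimal solution need not have a positive margin. A margin can be created by moving slightly toward a positive definite feasible point.

**Theorem 2.** *Suppose that the relaxed SCOPF has a feasible point of cost $f_\circ$ whose blocks satisfy*
$$W_\circ^{(r)}\succeq\sigma\operatorname{diag}\big((V^{(r)}_{k;\max})^2\big)_{k=1}^n\succ0\qquad(r=0,\dots,c)$$
*for some $\sigma>0$. Put*
$$\delta_d=\min\Big\{\frac{3(\Delta(G)+1)^2}{d},\ \frac{49\,\ell(G)^3}{d^2}\Big\}.$$
*If $\delta_d\le\sigma$, then the relaxation has a feasible point of rank at most $d$, and*
$$0\le f_d-f_{\text{r-opt}}\le\frac{\delta_d}{\sigma}\,\big(f_\circ-f_{\text{r-opt}}\big).\tag{5}$$

*Proof.* By (1b), $\sigma\le1$. The feasible set is compact, so an optimal point exists. Take the convex combination of an optimal point and the given point, with weight $\lambda=\delta_d/\sigma$ on the latter. It is feasible, and its cost is at most $f_{\text{r-opt}}+\lambda(f_\circ-f_{\text{r-opt}})$.

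Each block of the combination dominates $\lambda W_\circ^{(r)}$, so by (1b) it has margin $\lambda\sigma=\delta_d$. By (4), $\rho_{\delta_d}(G)\le d$. Now apply Theorem 1. ∎

A suitable $\sigma$ exists whenever some feasible point has positive definite blocks. The factor $\delta_d/\sigma$ has no dependence on the number of buses, the number of contingencies or the treewidth, except through $\sigma$. The resulting point satisfies every constraint of the relaxation exactly. It is not an operating point of SCOPF unless its rank is one.

## V. WORST-CASE NETWORKS

This section shows that the bounds above have the right order. We use the existence of cubic expanders [24] in the following form. There is an absolute constant $\gamma\in(0,1]$ such that, for every sufficiently large even order, some cubic graph of that order satisfies
$$\sum_k\|x_k-\bar x\|^2\le\frac1\gamma\sum_{\text{edges }(k,l)}\|x_k-x_l\|^2\tag{6}$$
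for all vectors $x_k$ with mean $\bar x$. Subdividing every edge once changes the edge expansion by a bounded factor. By Cheeger's inequality, we may therefore choose $\gamma$ so that (6) also holds for these subdivisions.

We also use the Cauchy–Schwarz bound on the eigenvalues of a matrix $M\succeq0$:
$$(\operatorname{tr}M)^2\le\operatorname{rank}\{M\}\,\|M\|_F^2.\tag{7}$$

### A. Networks of degree three

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. For arbitrarily large $m$, there is an OPF instance with $\frac53m(m+1)$ buses and maximum degree three that satisfies the hypothesis of Theorem 2 with $\sigma=1$ and $f_\circ>f_{\text{r-opt}}$, and for which*
$$f_d-f_{\text{r-opt}}\ge\frac{\kappa}{d}\big(f_\circ-f_{\text{r-opt}}\big)\qquad\text{for }1\le d\le\frac{m+1}{16}.$$
*Its graph satisfies $\operatorname{gd}_\delta\ge\kappa/\delta$ whenever $16/(m+1)\le\delta\le1$.*

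*Proof.* Take $m+1$ groups of buses. Each group is a cubic expander with $m$ edges, with every edge subdivided once. Its $2m$ lines have admittance $1$, and its $m$ subdividing buses are called ports. Join every pair of groups by one line of admittance $-\mathrm i$ between two ports, using each port once.

There are no loads or contingencies. Fix all voltage magnitudes at $1$ and the reactive generation of every port at $1$. Set the angle limits to $45^\circ$, make all other limits too large to bind, and put $f_k(P)=P$.

A feasible matrix $W$ of rank at most $d$ is the Gram matrix of unit vectors $x_k\in\mathbb C^d$. Its cost is the total active loss
$$F=\sum_{\text{lines within groups}}\|x_k-x_l\|^2\ge0 .$$
Let $C_{kl}=1$ for buses in the same group and $C_{kl}=0$ otherwise. For every $\delta\in[0,1]$, the matrix $(1-\delta)C+\delta I$ is feasible and has cost $4\delta m(m+1)$. Hence $f_{\text{r-opt}}=0$, and we may take $W_\circ=I$ and $f_\circ=4m(m+1)$.

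Let a port $k$ be matched to $k'$, and let $l$ range over its two neighbors in its own group. Reactive balance at $k$ reads
$$1-\operatorname{Re}W_{kk'}-\sum_l\operatorname{Im}W_{kl}=1 .$$
Since $|\operatorname{Im}W_{kl}|\le\|x_k-x_l\|$, summing over the ports gives $\sum_k(\operatorname{Re}W_{kk'})^2\le2F$.

Let $\mu_a$ be the mean vector of group $a$, and put $M_{ab}=\operatorname{Re}\langle\mu_a,\mu_b\rangle$. Then $M\succeq0$ has rank at most $2d$ and diagonal entries at most $1$. If the line $(k,k')$ joins groups $a$ and $b$, then
$$|M_{ab}|\le|\operatorname{Re}W_{kk'}|+\|x_k-\mu_a\|+\|x_{k'}-\mu_b\| .$$
By (6), the squared distances of all buses to their group means sum to at most $F/\gamma$. Therefore
$$\sum_{a\ne b}M_{ab}^2\le\frac{12F}\gamma,\qquad \operatorname{tr}M\ge m+1-\frac{F}{\gamma m}.$$

If $F>\gamma f_\circ/8$, the claimed bound holds. Otherwise $\operatorname{tr}M\ge(m+1)/2$, and (7) gives
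$$(m+1)^2/4\le2d\,(m+1+12F/\gamma).$$
For $d\le(m+1)/16$, this yields $F\ge\gamma(m+1)^2/(192d)\ge\gamma f_\circ/(768d)$. Take $\kappa=\gamma/768$.

Finally, a completion of $(1-\delta)C+\delta I$ is feasible with cost $\delta f_\circ$. Its rank $d$ therefore satisfies either $d\ge\kappa/\delta$ or $d>(m+1)/16\ge1/\delta$. ∎

In particular, every optimal solution of these instances has rank greater than $(m+1)/16$, which is of order $\sqrt n$.

### B. Dependence on the degree

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, for all integers $\Delta\ge3$ and all $0<\delta\le\Delta^{-2}$, some graph of maximum degree at most $\Delta$ has $\operatorname{gd}_\delta\ge\kappa\Delta^2/\delta$.*

*Proof.* For $\Delta<10$, use Theorem 3. If $\delta>\gamma/8$, then $\Delta^2/\delta\le64/\gamma^2$, and the claim is trivial for small $\kappa$. So assume $\Delta\ge10$ and $\delta\le\gamma/8$, and put $q=\lfloor\Delta/5\rfloor\ge2$.

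Take $m\ge q^2/\delta$ labels. Form a list of *tiles* in which every $q$-element set of labels occurs the same large even number of times. The vertices are the triples $(T,a,t)$, where $T$ is a tile, $a\in T$ and $1\le t\le q$. The edges are as follows:

- For fixed $(T,a)$, the $q$ vertices form a clique, called a cluster.
- For fixed $(T,t)$, the $q$ vertices form a clique.
- For each label $a$, place a cubic expander on the clusters with that label, and join adjacent clusters completely.

All degrees are less than $5q$. Let $C$ have entry $1$ for vertices with equal labels and $0$ otherwise. Suppose that vectors $x_{T,a,t}\in\mathbb C^d$ realize a completion of (2).

Let $u_{T,a}$ be the mean vector of a cluster. The prescribed entries give $\|u_{T,a}\|^2=1-\delta+\delta/q$. For adjacent clusters they give $\langle u_{T,a},u_{T',a}\rangle=1-\delta$. Hence
$$\|u_{T,a}-u_{T',a}\|^2=2\delta/q\quad\text{for adjacent clusters.}$$

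Let $\mu_a$ be the mean of the $u_{T,a}$ over all tiles containing $a$, and put $v_{T,a}=u_{T,a}-\mu_a$. Averaging over these tiles, (6) gives $\mathbb E\|v\|^2\le3\delta/(\gamma q)$. Along an expander edge,
$$\big(\|v\|^2-\|v'\|^2\big)^2\le\frac{4\delta}q\big(\|v\|^2+\|v'\|^2\big).$$
Applying (6) to the scalar function $\|v\|^2$ now bounds its variance by $36\delta^2/(\gamma q)^2$. Thus $\mathbb E\|v\|^4\le45\delta^2/(\gamma q)^2$.

For a tile $T$, let $U$ and $Y$ be the matrices with rows $u_{T,a}$ and $v_{T,a}$, where $a\in T$. For a uniformly random tile, the preceding estimates give
$$\mathbb E\|Y\|_F^2\le3\delta/\gamma,\qquad\mathbb E\|Y\|_F^4\le45\delta^2/\gamma^2 .$$

For each $t$, the vectors $x_{T,a,t}$ with $a\in T$ are orthonormal. Averaging their Gram matrices over $t$ gives $I=UU^*+R$, where $R\succeq0$ is the average Gram matrix of the vectors $x_{T,a,t}-u_{T,a}$. Hence $UU^*\preceq I$ and $\|R\|_F\le\operatorname{tr}R\le q\delta$.

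Let $M$ be the Gram matrix of the $\mu_a$. Its principal submatrix on $T$ is $M_T=(U-Y)(U-Y)^*$, so
$$\|M_T-I\|_F\le q\delta+2\|Y\|_F+\|Y\|_F^2 .$$
Since $q^2\delta\le1$, it follows that $\mathbb E\|M_T-I\|_F^2\le174\delta/\gamma^2$. Every pair of labels lies in equally many tiles. So the average of $|M_{ab}|^2$ over $a\ne b$ is at most $348\delta/(\gamma q)^2$.

Also $1\ge M_{aa}\ge1-\delta-3\delta/(\gamma q)\ge1/2$. By (7),
$$\frac{m^2}4\le d\Big(m+\frac{348\,m^2\delta}{(\gamma q)^2}\Big)\le\frac{349\,d\,m^2\delta}{(\gamma q)^2}.$$
Thus $d\ge\gamma^2q^2/(1396\,\delta)$. Since $q\ge\Delta/10$, the theorem follows. ∎

### C. Planar networks

The next construction lets two vectors cross in the plane by means of their sum, as in the classical planar crossover circuit [25].

**Theorem 5.** *For every $\delta\in(0,1]$, some planar graph of maximum degree at most three has $\operatorname{gd}_\delta\ge k/2$, where $k=\lfloor1/(132\sqrt\delta)\rfloor$.*

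*Proof.* We may assume $k\ge1$. Draw $k$ horizontal and $k$ vertical lines. Let $(s,t)$ be the crossing of horizontal line $s$ with vertical line $t$, numbered from the northwest. Place an *old* vertex at each crossing, and one in each segment or ray into which the crossings cut the lines.

A crossing and its four neighboring old vertices span four triangular regions. Inside each region, draw a triangle on three new vertices, and join them by a planar matching to the three old vertices of the region. These are the only edges. Old vertices have degree at most four. Split each one of degree four into two adjacent vertices of degree three, preserving planarity.

Let $e_1,\dots,e_k$ be orthonormal. Label the crossing $(s,t)$ by $(e_s+e_t)/\nu$, where $\nu=\|e_s+e_t\|\le2$. Label the other old vertices on horizontal line $s$ by $e_s$, and those on vertical line $t$ by $e_t$. Split vertices and triangle corners inherit the label of their old vertex. Let $C$ be the Gram matrix of the labels, and suppose that vectors in $\mathbb C^d$ realize a completion of (2).

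Two vertices derived from the same old vertex are joined by a path of at most three edges with constant label. Their vectors are therefore within $3\sqrt{2\delta}$ of each other. In each triangle, the horizontal, vertical and crossing corners $x,y,z$ satisfy
$$\|\nu z-x-y\|^2=\delta(\nu^2+2)\le6\delta .\tag{8}$$

Let $x_s(t)$ and $y_t(s)$ be the horizontal and vertical corners of the northwest triangle at $(s,t)$. These corners are adjacent, so
$$\big(\langle x_s(t),y_t(s)\rangle\big)_{s,t}=(1-\delta)I.\tag{9}$$

Compare (8) for the northwest and northeast triangles at $(s,t)$. Their horizontal corners are within $2\sqrt{6\delta}+9\sqrt{2\delta}$ of each other. The horizontal corner of the northeast triangle derives from the same old vertex as $x_s(t+1)$. Hence
$$\|x_s(t+1)-x_s(t)\|\le2\sqrt{6\delta}+12\sqrt{2\delta}\le\beta:=22\sqrt\delta .$$
The southwest triangles give the same bound for $y_t(s+1)-y_t(s)$.

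The functions $\phi_j(t)=\cos(\pi j(t-\frac12)/k)$, for $0\le j<k$, form an orthogonal eigenbasis of the Laplacian of the $k$-vertex path. For $j\ge1$, the squared norm is $k/2$ and the eigenvalue is $4\sin^2(\pi j/2k)\ge4j^2/k^2$.

Expand $x_s(t)=\sum_j\phi_j(t)a_{s,j}$, and let $A_j$ be the $k\times d$ matrix with rows $a_{s,j}$. The vectors $a_{s,0}$ are means of unit vectors, so $\|A_0\|_F\le\sqrt k$. The bound on consecutive differences gives $\sum_jj^2\|A_j\|_F^2\le k^3\beta^2/2$. By Cauchy–Schwarz,
$$\sum_{j\ge1}\|A_j\|_F\le k^{3/2}\beta\le\sqrt k/6 .$$
The matrices $B_j$ obtained in the same way from $y_t(s)$ satisfy the same bounds.

With $D_j=\operatorname{diag}(\phi_j)$, equation (9) becomes
$$(1-\delta)I=\sum_{j,j'}D_{j'}A_jB_{j'}^*D_j .$$
Each term has nuclear norm at most $\|A_j\|_F\|B_{j'}\|_F$, and $D_0=I$. Therefore
$$\|(1-\delta)I-A_0B_0^*\|_*\le k\big((7/6)^2-1\big)=13k/36 .$$
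The matrix $A_0B_0^*$ has rank at most $d$, so the left side is at least $(1-\delta)(k-d)$. Since $\delta\le132^{-2}$, we conclude that $d\ge k/2$. ∎

**Corollary 2.** *Let $\mathcal G$ be a class of graphs that is closed under topological minors and is not the class of all graphs. As $\delta\to0^+$,*
$$\sup_{G\in\mathcal G}\operatorname{gd}_\delta(G)=\begin{cases}\Theta(1)&\text{if $\mathcal G$ has bounded treewidth,}\\ \Theta(\delta^{-1/2})&\text{if $\mathcal G$ has unbounded treewidth and excludes some minor,}\\ \Theta(\delta^{-1})&\text{if $\mathcal G$ excludes no minor.}\end{cases}$$
*Here $\mathcal G$ is assumed to contain a nonempty graph, and the constants depend only on $\mathcal G$.*

*Proof.* The upper bounds are Lemma 1 and Corollary 1. For the lower bounds, recall that a minor of maximum degree at most three is also a topological minor.

If $\mathcal G$ has unbounded treewidth, then every planar graph is a minor of one of its members [26]. So $\mathcal G$ contains the graphs of Theorem 5. If $\mathcal G$ excludes no minor, it contains the graphs of Theorem 3. ∎

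## VI. CONCLUSIONS

The treewidth bound for the relaxed SCOPF is the zero-margin case of a more general rank bound. With margin $\delta>0$, all generation levels, voltage magnitudes and line flows can be retained exactly at rank $O(\delta^{-1/2})$ on planar networks, and at rank $O(\Delta^2/\delta)$ on networks of degree $\Delta$. For the completion problem, the first order is optimal, and the second is optimal when $\Delta\ge3$ and $\delta\le\Delta^{-2}$. If the relaxation has a positive definite feasible point, then feasible points of rank at most $d$ approach the optimal cost at rate $1/d$. This rate is optimal at degree three, and it improves to $1/d^2$ on planar networks.

These results concern how the rank scales with the network. The constants have not been optimized, and for the benchmark systems of [5] the treewidth term in (4) is likely to remain the smallest. We have not determined the exact dependence on $\Delta$ for $\delta>\Delta^{-2}$, or whether an actual planar OPF instance attains the rate $1/d^2$.
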